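\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float,framed,xcolor,hyperref}
\definecolor{shadecolor}{gray}{0.9}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\norm}[1]{\|#1\|}

\title{Near-Optimal Eigenvector Computation in Asynchronous Gossip Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many random pairwise interactions a network needs to compute the top $k$ eigenvectors of its own communication matrix. Mallmann-Trenn, Musco and Musco showed that $\tilde O\big(\frac{\Lambda k^3}{\epsilon^3\delta^2g^2}+\frac{\lambda_1}{\epsilon g\gamma}\big)$ rounds suffice for error $\epsilon$ and failure probability about $\delta$. Here $\lambda_1$ is the top eigenvalue, $\Lambda$ is the sum of the top $k$ eigenvalues, $g$ is their smallest gap, and $1/\gamma$ is the mixing time of gossip averaging. We obtain the same guarantee in
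\[
O\Big(\frac{\sigma^2\log(2k/\delta)}{\epsilon}\Big)+\tilde O\Big(\frac{\lambda_1}{g^2}+\frac1\gamma\Big)
\]
rounds, with $O(k)$ numbers per message, where $\sigma^2\le 2\lambda_1/g^2$ is the largest Cram\'er--Rao variance among the $k$ eigenvectors. If the outputs need only have norm between $1/2$ and $2$, the mixing time can be replaced by the time to spread one rumor.

All three terms are necessary, already for $k=1$. For fixed $k$ and $\delta\le1/8$, the first term is also locally optimal up to a constant around every network as $\epsilon\to0$. Our protocol runs Oja's update with a complex step size that makes it unitary, and it never orthogonalizes.
\end{abstract}

\section{Introduction}

Eigenvectors of a network are a basic tool for clustering it, embedding it and ranking its nodes. When the network is too large or too sensitive to collect in one place, each node should compute its own entries of these vectors. In asynchronous gossip models \cite{boyd} and population protocols \cite{aspnes}, the nodes must do so without choosing whom they talk to. A scheduler activates one random pair per round, and the network is visible only through these meetings.

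Mallmann-Trenn, Musco and Musco \cite{mmm} proved a finite-time bound for this problem. They observed that each meeting can carry out one step of Oja's algorithm \cite{oja}, and that the result can be orthogonalized by averaging a Gram matrix. Their main theorem \cite[Theorem 3.4]{mmm} approximates each of the top $k$ eigenvectors to error $\epsilon$, with probability $1-\delta-e^{-\Theta(n)}$, in
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{\Lambda k^3}{\epsilon^3\delta^2g^2}+\frac{\lambda_1}{\epsilon\, g\,\gamma}\Big)
\end{equation}
rounds. Section~\ref{sec:prelim} defines the parameters, and $\tilde O$ hides logarithmic factors.

Sharper analyses of Oja's algorithm reduce the first term. Their usual benchmark is the matrix Bernstein rate, which here is $\tilde O(\lambda_1/(\epsilon g^2))$. The second term has a different cause. The columns of Oja's iterate grow at different exponential rates, so the Gram matrix is averaged to roughly $\lambda_1/g$ digits, at a cost of $1/\gamma$ rounds per digit. An analysis that met the benchmark in full would therefore give
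\begin{equation}\label{eq:bench}
\tilde O\Big(\frac{\lambda_1}{\epsilon g^2}+\frac{\lambda_1}{g\,\gamma}\Big).
\end{equation}

\paragraph{Our contributions}
We improve both terms of \eqref{eq:bench}, and we prove matching lower bounds.

\medskip
\noindent\textbf{Asynchronous eigenvector computation.}
Theorem~\ref{thm:main} finds the direction of each of the top $k$ eigenvectors in
\[
O\Big(\frac{\sigma^2\log(2k/\delta)}{\epsilon}\Big)+\tilde O\Big(\frac{\lambda_1}{g^2}+\tau\Big)
\]
rounds. Here $\tau=O(\log n/\gamma)$ is the broadcast time. The quantity $\sigma^2\le2\lambda_1/g^2$ is the asymptotic variance faced by a central observer who records every meeting. A further $\tilde O(\min\{1/\gamma,\tau/\epsilon^2\})$ rounds normalize the vectors and give exactly the guarantee of \cite{mmm}.

Thus the factor $k^3/\delta^2$ in \eqref{eq:old} becomes a logarithm, $\epsilon^{-3}$ becomes $\epsilon^{-1}$, and the cost of crossing the network is no longer multiplied by $\lambda_1/g$. Every message has $O(k)$ numbers, whereas the orthogonalization in \cite{mmm} exchanges $k^2$. Section~\ref{sec:examples} gives two simple networks, one for each term of \eqref{eq:bench}, on which \eqref{eq:bench} is of order $n^3$ and our bound is $\tilde O(n^2)$.

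\medskip
\noindent\textbf{Lower bounds.}
Theorem~\ref{thm:minimax} shows that $\Omega(\sigma^2\log(1/\delta)/\epsilon+\lambda_1/g^2+1/\gamma)$ rounds are needed in the worst case, already for $k=1$, over a wide range of all the parameters. Theorem~\ref{thm:local} shows that $\Omega(\sigma^2/\epsilon)$ rounds are needed in every neighborhood of every network once $\epsilon$ is small. Both bounds allow identifiers, a global clock and unbounded messages.

\paragraph{Related work}
We know of no published improvement of \eqref{eq:old} in this model. For centralized streaming PCA, near-optimal rates for Oja's algorithm appear in \cite{jain,azl,hnw,gu,xuli}. The closest statistical result is due to Pham, Rinaldo and Sarkar \cite{pham}. They show that averaged Oja iterates attain the Cram\'er--Rao variance of the top $k$-dimensional subspace, up to a constant and higher-order terms, without knowing the gap. Their method orthogonalizes the whole iterate at every step, and its burn-in is a power of $k/g$ larger than two. Kempe and McSherry \cite{kempe} and, recently, Agui\'e, Even and Massouli\'e \cite{aguie} analyze decentralized power methods with synchronous communication. These run a consensus routine in every iteration, so the gap and mixing costs multiply.

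The idea of avoiding orthogonalization by running a wave or Schr\"odinger equation, and taking a Fourier transform at each node, is due to Sahai, Speranzon and Banaszuk \cite{sahai}, Franceschelli et al.\ \cite{fran}, and Avrachenkov, Jacquet and Sreedharan \cite{avr}. In those works the nodes know their neighbors and edge weights. Approximating a unitary evolution by a product of random local unitaries is Campbell's method from quantum simulation \cite{campbell}. Our martingale analysis of such products follows Chen, Huang, Kueng and Tropp \cite{chen}.

Our warm start is a noisy power method \cite{hardt} with shift-and-invert (compare \cite{garber}). Our correction step is a Newton step of Jacobi--Davidson type \cite{jd}, used like a one-step estimator in statistics \cite{vdv} and boosted by the standard median trick. Estimating sums from minima of exponential variables comes from \cite{cohen,mas}. Our main technical additions are a multiscale inverse whose error is relative to the Newton correction itself (Lemma~\ref{lem:cascade}), and a way to find all the required shifts with only polylogarithmically many broadcasts.

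\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\ii=\sqrt{-1}$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $A^+$ is the pseudoinverse of $A$. For a real unit vector $v$ and $y\in\mathbb C^n$, let $\tan(y,v)=\norm{y-(v^Ty)v}/|v^Ty|$. Vectors are stored with entry $u$ at node $u$.

A \emph{Gaussian vector} $z$ has independent standard complex normal entries. For any fixed vector $y$ and $\beta>0$,
\begin{equation}\label{eq:gauss}
\Pr[\norm z^2>n/\beta]\le\beta,\qquad \Pr[|y^Tz|^2<\beta\norm y^2]\le\beta .
\end{equation}

\subsection{Computational model}

\begin{definition}[Asynchronous communication model \cite{mmm}]
There are $n$ anonymous nodes and an unknown symmetric nonnegative matrix $W$, with zero diagonal and $\sum_{u<u'}W_{u,u'}=1$. In each round the scheduler draws the pair $\{u,u'\}$ with probability $W_{u,u'}$, independently of everything else. These two nodes exchange messages and update their states by a common rule. An algorithm is a sequence of subroutines of prescribed lengths, which all nodes begin and end together.
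\end{definition}

Let $D$ be the diagonal matrix of row sums of $W$, and let $x\in\{0,1\}^n$ be the indicator vector of the pair drawn in a round. The \emph{communication matrix} is $M=D+W=\E[xx^T]$. It has eigenvalues $2\ge\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $v_1,\dots,v_n$. Since $\norm x^2=2$,
\begin{equation}\label{eq:noise}
\norm{xx^T-M}\le2,\qquad \E[(xx^T-M)^2]=2M-M^2\preceq2\lambda_1I .
\end{equation}

\subsection{Distributed eigenvector problem}

\begin{definition}
A vector $\hat v\in\mathbb R^n$ is an \emph{$\epsilon$-direction} for a unit vector $v$ if $|\hat v^Tv|\ge(1-\epsilon)\norm{\hat v}$ and $\frac12\le\norm{\hat v}\le2$. It is an \emph{$\epsilon$-approximation} of $v$ if $|\hat v^Tv|\ge1-\epsilon$ and $\norm{\hat v}\le1+\epsilon$.
\end{definition}

The second notion is the one in \cite[Theorem 3.4]{mmm}. The first suffices for any use that depends only on the signs or the order of the entries. For $\epsilon\le1$, an $(\epsilon/2)$-approximation is an $\epsilon$-direction. If $\hat v$ is an $\epsilon$-direction, then $\hat v/\norm{\hat v}$ is within $\sqrt{2\epsilon}$ of $v$ or $-v$.

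For a simple eigenvalue $\lambda_j$, define
\[
\sigma_j^2=\E\norm{(M-\lambda_jI)^+xx^Tv_j}^2=\sum_{l\ne j}\frac{\E[(x^Tv_j)^2(x^Tv_l)^2]}{(\lambda_j-\lambda_l)^2}.
\]
As in \cite{mmm}, the algorithm is tuned using $n$ and bounds on the parameters of the network. We call positive numbers $\lb\le2$, $g$, $\sigma$ and $\gamma$ \emph{valid bounds} if
\[
\lb\ge\lambda_1,\quad g\le\min_{j\le k}(\lambda_j-\lambda_{j+1}),\quad \sigma\ge\max_{j\le k}\sigma_j,\quad
\gamma\le\min\Big\{\tfrac1n,\,-\log\lambda_2\big(I-\tfrac12(D-W)\big)\Big\}.
\]
The bounds $g$ and $\gamma$ are called $\overline{\mathrm{gap}}$ and $\gamma_{mix}$ in \cite{mmm}, where also $\Lambda\ge\lambda_1+\dots+\lambda_k$. For $j\le k$ we have $\sigma_j^2\le2g^{-2}\E(x^Tv_j)^2=2\lambda_j/g^2$. So $\sigma^2=2\lb/g^2$ is always valid.

An integer $\tau$ is a valid bound on the \emph{broadcast time} if a rumor that starts at any given node, and is passed on at every meeting, reaches all nodes within $\tau$ rounds with probability at least $1/2$. One can always take $\tau=\lceil\log(2n^2)/\gamma\rceil$ (Appendix~\ref{app:flood}). Hence we need no information about the network beyond what is used in \cite{mmm}.

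For $\epsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$, put
\[
\xi=\frac{4n}{\epsilon\delta g},\qquad \beta=\xi^{-c_0},\qquad L=\lceil2\log_2(n/\beta)\rceil+3,\qquad a=10^{-5}.
\]
Our union bounds involve $O(\xi^{3}\log(1/\beta))$ events of probability at most $\beta$. We choose $c_0$ so that their total probability is below $\delta/100$.

A \emph{flood} consists of $\tau\lceil\log_2(n/\beta)\rceil$ rounds in which each node passes on the smallest key it has seen, together with a value attached to that key. The following standard facts are proved in Appendix~\ref{app:flood}.

\begin{lemma}\label{lem:flood}
Suppose node $u$ holds $s_u\ge0$. Let $s=\sum_us_u$ and $0<\epsilon'\le1/4$.
\begin{enumerate}
\item[(i)] With probability $1-\beta$ over the schedule, a flood delivers the overall smallest key to every node.
\item[(ii)] Give node $u$ the key $X_u/s_u$, where the $X_u$ are independent exponentials of mean one. If $s>0$, node $u$ has the smallest key with probability $s_u/s$. With probability $1-\beta$, the minima of $O(\log(1/\beta)/\epsilon'^2)$ independent such draws determine $s$ within a factor $1\pm\epsilon'$.
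\item[(iii)] With probability $1-\beta$, pairwise averaging for $O(\gamma^{-1}\log\frac n{\epsilon'\beta})$ rounds gives every node an estimate of $s$ within a factor $1\pm\epsilon'$.
\end{enumerate}
\end{lemma}

\section{Asynchronous Oja's algorithm with a complex step size}

In \cite{mmm}, a meeting multiplies the current vector by $I+\alpha xx^T$ for a small $\alpha>0$. We keep this rule but take $\alpha=(e^{2\ii\eta}-1)/2$. Then $I+\alpha xx^T=\exp(\ii\eta xx^T)$ is unitary, and the component along $v_j$ rotates by about $\eta\lambda_j$ per round. A node can isolate the eigenvalues near a chosen $\mu$ by averaging its own past values with the opposite phase.

\begin{algorithm}[H]
\caption{\textsc{Filter}$(\mu,w,\kappa)$, at node $u$}
\textbf{Input}: Entry $y_u$, center $\mu\in[0,\lb]$, width $w$ and resolution $\kappa$ with $0<\kappa\le w\le\lb$.\\
\textbf{Parameters}: $\theta=\kappa/w$, \ $h=\theta/(4\lb)$, \ $m=4\lb/\kappa$, \ $\pi_l=\frac1{m+1}(\frac m{m+1})^l$,\\
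$B=\lceil(m+1)\log(4/\theta)\rceil$, \ $b=\lceil20\log(2n/\beta)/\kappa\rceil$, \ $\eta=h/b$, \ $\alpha=(e^{2\ii\eta}-1)/2$.
\begin{algorithmic}[1]
\State $o_u:=\pi_0y_u$.
\For{$l=1,\dots,B$}
\State For $b$ rounds: on meeting a node $u'$, set $y_u:=(1+\alpha)y_u+\alpha y_{u'}$.
\State $o_u:=o_u+\pi_le^{-\ii lh\mu}y_u$.
\EndFor
\State \Return $o_u$.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation bound for the filter}

The filter approximates a scaled resolvent of $M$. Define
\[
f_{\mu,w}(\lambda)=\frac{w}{w-\ii(\lambda-\mu)},\qquad\text{so that}\qquad |f_{\mu,w}(\lambda)|=\frac w{\sqrt{w^2+(\lambda-\mu)^2}} .
\]

\begin{lemma}\label{lem:filter}
\textsc{Filter}$(\mu,w,\kappa)$ takes $O(\lb\kappa^{-2}\log(4w/\kappa)\log\xi)$ rounds. It maps $y$ to $Fy$, where the matrix $F$ does not depend on $y$ and $\norm F\le1$. With probability $1-\beta$ over the schedule,
\[
\norm{F-f_{\mu,w}(M)}\le\kappa/w .
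\]
\end{lemma}

The proof is in Appendix~\ref{app:filter}. The lemma assumes nothing about connectivity. Filters with different inputs and centers can share the same rounds, at a cost of one complex number per message each.

\subsection{Distributed eigenvalue search and warm start}

To \emph{test} an interval with midpoint $\mu$ and length $w$, the nodes draw a Gaussian vector and apply \textsc{Filter}$(\mu,w,w/(4L))$ to it $L$ times in succession. The interval \emph{passes} if some entry of the result has modulus greater than $2^{-L}\sqrt{n/\beta}$. One flood tells every node the outcome.

\begin{algorithm}[H]
\caption{\textsc{Search}}
\begin{algorithmic}[1]
\State Start with the single interval $[0,\lb]$.
\While{the intervals have length greater than $a^2g/4$}
\State Split each interval into two closed halves, and test all the halves in parallel.
\State Keep the $8k$ highest halves that pass, or all that pass if there are fewer.
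\EndWhile
\State Let $\mu_1$ be the largest midpoint of a kept interval.
\State For $j=2,\dots,k$, let $\mu_j$ be the largest such midpoint below $\mu_{j-1}-g/2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
\textsc{Search} takes $O(\lb g^{-2}\log^5\xi+\tau\log^2\xi)$ rounds. With probability $1-\delta/100$, all nodes obtain the same $\mu_1,\dots,\mu_k$, and $|\mu_j-\lambda_j|\le a^2g$ for all $j\in[k]$.
\end{lemma}

From here on, the $k$ eigenvectors are computed in parallel, without reference to one another.

\begin{lemma}\label{lem:warm}
Let $j\le k$ and $|\mu-\lambda_j|\le a^2g$. Let $y$ be the result of applying \textsc{Filter}$(\mu,ag,a^2g)$ to a Gaussian vector $L$ times. Then $\tan(y,v_j)\le1$ with probability $1-(L+2)\beta$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:search}.

\subsection{Distributed correction and eigenvector guarantees}

To reach the rate $\sigma^2/\epsilon$ we take Newton steps. The nodes freeze $y$, estimate its residual $r$ from a batch of meetings, and subtract an approximation of $Rr$, where $R=(M-\lambda_jI)^+$.

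With $\tilde O(\lb/g^2)$ rounds, Lemma~\ref{lem:filter} lets a single filter compute $Rr$ up to a small multiple of $\norm r/g$. This can be far larger than $\norm{Rr}$. We therefore use a cascade of filters of decreasing widths, so that each part of the spectrum is removed before it reaches the narrower and noisier filters. The cascade also supplies the scalar needed to form the residual, as a ratio at one random node. No Rayleigh quotient has to be summed over the network.

\begin{algorithm}[H]
\caption{\textsc{Correct}$(y,\mu,N)$}
\textbf{Parameters}: $w_l=2^{J-l}ag$ for $l\in[J]$, where $J$ is chosen so that $w_1\in(\lb/2,\lb]$; \ $\kappa=a^2g/J$.
\begin{algorithmic}[1]
\State In $N$ rounds compute $z=\hat My$, where $\hat M=\frac1N\sum_{t=1}^Nx_tx_t^T$. (Start from $z=0$. On meeting $u'$, node $u$ adds $(y_u+y_{u'})/N$ to $z_u$.)
\State Pass copies of $y$ and $z$ together through \textsc{Filter}$(\mu,w_l,\kappa)$ for $l=1,\dots,J$ in turn. Write $F_l$ for the matrix of the $l$th filter, and set
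\[
G_l=F_l\cdots F_1,\qquad G=G_J,\qquad S=-\ii\sum_{l=1}^JG_l/w_l .
\]
Each node keeps its entries of $Gy$, $Gz$, $Sy$ and $Sz$.
\State Using Lemma~\ref{lem:flood}(ii), select a node $u$ with probability proportional to $|(Gy)_u|^2$, and flood the value $\hat\lambda=(Gz)_u/(Gy)_u$.
\State \Return $y'=y-Sz+\hat\lambda Sy$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Let $j\le k$, $|\mu-\lambda_j|\le a^2g$, $\tan(y,v_j)\le1$ and $c=v_j^Ty$. Let $N\ge N_0:=\lceil5\lb\log(2n/\beta)/(ag)^2\rceil$. Then \textsc{Correct}$(y,\mu,N)$ takes $N+O(\lb g^{-2}\log^5\xi+\tau\log\xi)$ rounds, and with probability at least $7/8$,
\[
\norm{y'-cv_j}\le|c|\Big(\frac{\tan(y,v_j)}{100}+\frac{5\sigma_j}{\sqrt N}\Big).
\]
\end{lemma}

Independent calls on the same $y$ approximate the same vector $cv_j$. Each node can therefore boost the success probability by taking a median on its own.

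\begin{algorithm}[H]
\caption{\textsc{Asynchronous Eigenvectors}}\label{alg:main}
\textbf{Parameters}: $s_*=\lceil\frac12\log_2(8/\epsilon)\rceil$, \ $N_s=N_0+\lceil2500\,\sigma^24^s\rceil$, and $m_s$ the least odd integer that is at least $32\log(4k2^{s_*-s}/\delta)$.
\begin{algorithmic}[1]
\State Run \textsc{Search}. Perform the remaining steps for all $j\in[k]$ in parallel.
\State Compute $y$ as in Lemma~\ref{lem:warm}, with $\mu=\mu_j$.
\For{$s=1,\dots,s_*$}
\State Run \textsc{Correct}$(y,\mu_j,N_s)$ $m_s$ times, one after another, on the same $y$.
\State Replace $y$ by the entrywise median of the results, treating real and imaginary parts separately.
\EndFor
\State Estimate $\norm{\operatorname{Re}y}^2$ and $\norm{\operatorname{Im}y}^2$ within a factor $1\pm\frac14$, using Lemma~\ref{lem:flood}(ii).
\State \Return the part with the larger estimate, divided by the square root of that estimate.
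\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:correct} proves Lemma~\ref{lem:correct} and our main result.

\begin{shaded}
\begin{theorem}[Asynchronous eigenvector approximation]\label{thm:main}
Let $k<n$, let $\lb,g,\sigma,\gamma,\tau$ be valid bounds, and let $\epsilon,\delta\in(0,1)$ and $\xi=\frac{4n}{\epsilon\delta g}$. With probability at least $1-\delta$, the following hold for all $j\in[k]$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} outputs an $\epsilon$-direction for $v_j$ after
\[
O\Big(\frac{\sigma^2\log(2k/\delta)}{\epsilon}+\frac{\lb}{g^2}\log^7\xi+\tau\log^3\xi\Big)\ \text{ rounds.}
\]
\item[(b)] After $O(\min\{\gamma^{-1}\log\xi,\ \tau\epsilon^{-2}\log^2\xi\})$ further rounds, the nodes hold $\hat v_j$ with
\[
|\hat v_j^Tv_j|\ge1-\epsilon\qquad\text{and}\qquad\norm{\hat v_j}\le1+\epsilon .
\]
\end{enumerate}
Each message contains $O(k)$ numbers, and each node stores $O(k\log\xi)$ numbers.
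\end{theorem}
\end{shaded}

\begin{remark}[Comparison with \cite{mmm}]
Take $\lb=\lambda_1$, $\sigma^2=2\lambda_1/g^2$ and $\tau=O(\log n/\gamma)$. The total is then $\tilde O(\lambda_1/(\epsilon g^2)+1/\gamma)$, which never exceeds \eqref{eq:old} by more than logarithmic factors. The improvement has two costs. Our lower-order terms carry more logarithms and large constants. Algorithm~\ref{alg:main} also consists of $\tilde O(\lb/g)$ subroutines, where \cite{mmm} uses two, so it makes heavier use of the model's assumption that nodes change subroutines together. Like \cite{mmm}, we assume exact arithmetic.
\end{remark}

\subsection{Examples}\label{sec:examples}

Both examples take $k=2$ and constant $\delta$.

\medskip
\noindent\textbf{Two communities.}
In the $(n,p,q)$-weighted model of \cite{mmm} there are two communities of size $n/2$. Pairs have relative weight $p$ within a community and $q$ across. Let $0<q\le p/2$ and $\rho=q/(p+q)$. As computed in \cite[Section 4.1]{mmm}, $v_1$ and $v_2$ have entries $\pm n^{-1/2}$, and
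\[
\lambda_1=4/n,\qquad \lambda_1-\lambda_2\ge4\rho/n,\qquad \lambda_2-\lambda_3\ge2/(3n).
\]
One may take $g=\gamma=2\rho/n$. For $j\le2$ we have $(x^Tv_j)^2\le4/n$, so
\[
\sigma_j^2\le\frac4n\sum_{l\ne j}\frac{\lambda_l}{(\lambda_j-\lambda_l)^2}\le\rho^{-2}+36n .
\]
Theorem~\ref{thm:main}(b) uses $\tilde O((n+\rho^{-2})/\epsilon+n/\rho^2)$ rounds in total. For $\rho=n^{-1/2}$ and $\epsilon=1/n$ this is $\tilde O(n^2)$, while \eqref{eq:bench} gives $\tilde O(n^3)$ and \eqref{eq:old} gives $\tilde O(n^5)$.

\medskip
\noindent\textbf{A path with two busy links.}
Give the edges of an $n$-node path relative weight $1$, except for two disjoint edges of weights $20$ and $10$. By Weyl's inequality, the top three eigenvalues of $(n+27)M$ lie in $[38,42]$, $[18,22]$ and $[0,4]$. So $\lb$ and $g$ are of order $1/n$, while $\gamma=\Theta(n^{-3})$ and $\tau=O(n^2)$. For constant $\epsilon$, Theorem~\ref{thm:main}(b) uses $\tilde O(n^2)$ rounds, while \eqref{eq:old} and \eqref{eq:bench} give $\tilde O(n^3)$.

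\section{Lower bounds}

In this section algorithms may use identifiers, shared randomness, the global round number, and unbounded messages and memory. The bounds are stated for $\epsilon$-directions, so they also apply to $(\epsilon/2)$-approximations. The proofs are in Appendix~\ref{app:lower}.

\begin{shaded}
\begin{theorem}[Worst-case lower bound]\label{thm:minimax}
There is an absolute constant $C$ with the following property. Let $k=1$, $\epsilon\le1/C$, $\delta\le1/8$, and
\[
\frac Cn\le\lb\le1,\qquad g\le\frac\lb C,\qquad \frac C\lb\le\sigma^2\le\frac{2\lb}{g^2},\qquad \gamma\le\frac{\min\{g,1/n\}}C .
\]
Suppose a $T$-round algorithm outputs an $\epsilon$-direction for $v_1$ with probability $1-\delta$ on every $n$-node network for which $\lb,g,\sigma,\gamma$ are valid bounds. Then
\[
T=\Omega\Big(\frac{\sigma^2\log(1/\delta)}\epsilon+\frac\lb{g^2}+\frac1\gamma\Big).
\]
\end{theorem}
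\end{shaded}

In this range, Theorem~\ref{thm:main} is tight up to a constant in its first term and up to logarithms in the others. Since $\tau=O(\log n/\gamma)$ is valid for all these networks, the term $\tau$ in part (a) is also necessary up to logarithms.

The next result shows that $\sigma_j^2$ is the right quantity for each individual network.

\begin{shaded}
\begin{theorem}[Local lower bound]\label{thm:local}
Fix $W$ such that $\lambda_j$ is simple and $\sigma_j>0$. Let $\mathcal U$ be any neighborhood of $W$ among the weight matrices with the same support. For all sufficiently small $\epsilon$, an algorithm that outputs an $\epsilon$-direction for the $j$th eigenvector with probability $7/8$ on every network in $\mathcal U$ needs more than $\sigma_j^2/(8\epsilon)$ rounds.
\end{theorem}
\end{shaded}

\appendix

\section{Flooding and averaging}\label{app:flood}

We use one fact about pairwise averaging (\cite{boyd}; see also the proof of \cite[Lemma B.1]{mmm}). After $t$ rounds, the expected sum of squared deviations from the mean is at most $e^{-\gamma t}$ times its initial value.

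Start averaging from the indicator vector of one node. If a rumor from that node has not yet reached everyone, some value is still zero, so the sum of squared deviations is at least $n^{-2}$. This has probability at most $n^2e^{-\gamma t}$. Hence $\tau=\lceil\log(2n^2)/\gamma\rceil$ is valid.

\begin{proof}[Proof of Lemma~\ref{lem:flood}]
(i) Disjoint blocks of $\tau$ rounds are independent. So a rumor from a fixed node fails to reach everyone with probability at most $\beta/n$. Take a union bound over the nodes.

(ii) The keys are independent exponentials with rates $s_u$. This gives the law of the minimizer, and shows that the minimum is exponential with rate $s$. By a Chernoff bound, the reciprocal of the average of $O(\log(1/\beta)/\epsilon'^2)$ minima is the required estimate. If $s=0$, all keys are infinite and the estimate is $0$.

(iii) Average the values $ns_u$. Their mean is $s$, and their sum of squared deviations is at most $n^2s^2$. By Markov's inequality, after $t$ rounds some node errs by more than $\epsilon's$ with probability at most $n^2e^{-\gamma t}/\epsilon'^2$.
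\end{proof}

\section{Filter error bound}\label{app:filter}

\begin{theorem}[Matrix Freedman inequality {\cite[Corollary 1.3]{tropp}}]\label{thm:freedman}
Let $Y_1,\dots,Y_T$ be martingale differences in $\mathbb C^{n\times n}$ with $\norm{Y_t}\le K$. Suppose that $\sum_t\E_{t-1}[Y_tY_t^*]$ and $\sum_t\E_{t-1}[Y_t^*Y_t]$ have norm at most $V$ almost surely. Then for $r>0$,
\[
\Pr\Big[\Big\|\sum_tY_t\Big\|\ge r\Big]\le2n\exp\Big(-\frac{r^2/2}{V+Kr/3}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The filter takes $Bb$ rounds, which gives the stated bound. Let $U_t=I+\alpha x_tx_t^T$, $P_t=U_t\cdots U_1$, $P_0=I$ and $A=\E U_t=I+\alpha M$. Then
\[
F=\sum_{l=0}^B\pi_le^{-\ii lh\mu}P_{lb}.
\]
Each $U_t$ is unitary, so $\norm F\le1$ and $\norm A\le1$. The weights satisfy $\sum_{l\ge0}l\pi_l=m$ and $\sum_{l'\ge l}\pi_{l'}=(\frac m{m+1})^l$. Put $\nu=mb\eta^2\lb$. Since $mh=1/w$,
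\begin{equation}\label{eq:nu}
\eta\le\frac{\eta\lb}w=\nu=\frac{\theta^2}{4\kappa b}\le\frac{\theta^2}{80\log(2n/\beta)} .
\end{equation}
We pass from $F$ to $f_{\mu,w}(M)$ in four steps, each with error at most $\theta/4$.

\emph{Fluctuation.} Telescoping gives $P_T-A^T=\sum_{t=1}^TA^{T-t}(U_t-A)P_{t-1}$ for every $T$, where $A^T$ denotes a power. Hence $F-\E F=\sum_{t=1}^{Bb}Y_t$, with
\[
Y_t=\alpha H_t(x_tx_t^T-M)P_{t-1},\qquad H_t=\sum_{l=\lceil t/b\rceil}^B\pi_le^{-\ii lh\mu}A^{lb-t}.
\]
The matrices $H_t$ are deterministic, so the $Y_t$ are martingale differences. Also $\norm{H_t}\le(\frac m{m+1})^{\lceil t/b\rceil}\le1$, so $\sum_t\norm{H_t}^2\le mb$.

Now use \eqref{eq:noise}, the bound $|\alpha|=|\sin\eta|\le\eta$, and the unitarity of $P_{t-1}$. They give $\norm{Y_t}\le2\eta\le2\nu$. They also show that $\E_{t-1}[Y_tY_t^*]$ and $\E_{t-1}[Y_t^*Y_t]$ have norm at most $2\eta^2\lb\norm{H_t}^2$. Theorem~\ref{thm:freedman} with $K=V=2\nu$, together with \eqref{eq:nu}, yields
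\[
\Pr[\norm{F-\E F}\ge\theta/4]\le2n\exp(-\theta^2/(70\nu))\le\beta .
\]

\emph{Bias.} We have $\E F=\sum_{l\le B}\pi_le^{-\ii lh\mu}A^{lb}$. This is a function of $M$, so it suffices to consider one eigenvalue $\lambda$. Let $X$ equal $2$ with probability $\lambda/2$, and $0$ otherwise. Then $1+\alpha\lambda=\E e^{\ii\eta X}$ and $\E X=\lambda$, so
\[
|1+\alpha\lambda-e^{\ii\eta\lambda}|\le\tfrac12\eta^2\operatorname{Var}X\le\eta^2\lb .
\]
Both $1+\alpha\lambda$ and $e^{\ii\eta\lambda}$ lie in the closed unit disk. Replacing each $(1+\alpha\lambda)^{lb}$ by $e^{\ii lh\lambda}$ therefore changes the sum by at most $\sum_l\pi_l\,lb\eta^2\lb\le\nu\le\theta/4$.

\emph{Truncation.} Extending the sum to all $l\ge0$ changes it by at most $e^{-B/(m+1)}\le\theta/4$. With $\varphi=h(\lambda-\mu)$, the full sum is $\sum_l\pi_le^{\ii l\varphi}=1/(1+m(1-e^{\ii\varphi}))$.

\emph{Discretization.} We have $f_{\mu,w}(\lambda)=1/(1-\ii m\varphi)$ and $|\varphi|\le1/4$. This equals the full sum if $\varphi=0$. Otherwise the two differ by
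\[
\frac{m|1-e^{\ii\varphi}+\ii\varphi|}{|1+m(1-e^{\ii\varphi})|\,|1-\ii m\varphi|}\le\frac{m\varphi^2/2}{m|\sin\varphi|\cdot m|\varphi|}\le\frac1m\le\frac\theta4 .\qedhere
\]
\end{proof}

\section{Eigenvalue search and warm start proofs}\label{app:search}

\begin{lemma}\label{lem:test}
Consider a test of an interval with midpoint $\mu$ and length $w$. With probability $1-(L+2)\beta$, the interval passes if some eigenvalue is within $w$ of $\mu$, and it fails if all eigenvalues are at distance at least $4w$ from $\mu$.
\end{lemma}

\begin{proof}
Let $\bar F=f_{\mu,w}(M)$, $\phi=\norm{\bar F}$ and $\theta=1/(4L)$. Let $G=F_L\cdots F_1$ be the product of the filters. It is independent of the Gaussian vector $z$. By Lemma~\ref{lem:filter} and \eqref{eq:gauss}, with the stated probability,
\[
\norm{F_l-\bar F}\le\theta\ \text{ for all }l,\qquad \norm z\le\sqrt{n/\beta},\qquad \norm{Gz}\ge\sqrt\beta\,\norm G .
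\]

If all eigenvalues are at distance at least $4w$, then $\phi\le1/4$ and $\norm{F_l}\le1/2$. So $\norm{Gz}\le2^{-L}\sqrt{n/\beta}$, and the interval fails.

If some eigenvalue is within $w$, then $\phi\ge2^{-1/2}$. Expanding the product gives
\[
\norm{G-\bar F^L}\le(\phi+\theta)^L-\phi^L\le(e^{\sqrt2/4}-1)\phi^L\le\phi^L/2 .
\]
Since $\bar F$ is normal, $\norm{\bar F^L}=\phi^L$, and so $\norm G\ge2^{-L/2-1}$. Some entry of $Gz$ then has modulus at least $2^{-L/2-1}\sqrt{\beta/n}$. This exceeds $2^{-L}\sqrt{n/\beta}$ by the choice of $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
There are $O(\log\xi)$ levels, each with at most $16k$ parallel tests and one flood. A level with intervals of length $w$ takes $O(L^3\lb w^{-2}\log^2\xi+\tau\log\xi)$ rounds. The lengths halve and stay above $a^2g/8$, which gives the running time. With probability $1-\delta/100$, all floods succeed and all tests behave as in Lemma~\ref{lem:test}. Assume this.

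At a level of length $w$, call a midpoint \emph{near} $\lambda$ if its distance from $\lambda$ is less than $4w$. Every passing midpoint is near some eigenvalue, and at most $8$ midpoints are near any one eigenvalue.

We claim that every dyadic interval containing one of $\lambda_1,\dots,\lambda_k$ is kept. By induction its parent was kept, so it is tested and passes. Its midpoint is at least $\lambda_k-w/2$. Consider any passing midpoint $\mu'\ge\lambda_k-w/2$. If $\mu'$ is near $\lambda_l$ for some $l>k$, then $\mu'<\lambda_k+4w$, so $\mu'$ is also near $\lambda_k$. Thus every such $\mu'$ is near one of $\lambda_1,\dots,\lambda_k$, and there are at most $8k$ of them. This proves the claim.

At the last level $4w\le a^2g$, so $8w\le g/2$. We show by induction that $\mu_j$ is near $\lambda_j$. Some kept midpoint is near $\lambda_j$, and it exceeds every midpoint near $\lambda_l$ for $l>j$. This settles $j=1$. For $j>1$, midpoints near $\lambda_1,\dots,\lambda_{j-1}$ exceed $\lambda_{j-1}-4w>\mu_{j-1}-g/2$, so they are not eligible. Midpoints near $\lambda_j$ are below $\mu_{j-1}-g+8w\le\mu_{j-1}-g/2$, so they are eligible. Hence $|\mu_j-\lambda_j|<4w\le a^2g$.
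\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Write $v=v_j$. We have $|f_{\mu,ag}(\lambda_j)-1|\le a$, and $|f_{\mu,ag}(\lambda_l)|\le2a$ for $l\ne j$. By Lemma~\ref{lem:filter}, with probability $1-L\beta$ all $L$ filters satisfy $\norm{F_l-vv^T}\le3a\le1/10$.

For any starting vector, let $p_l$ and $q_l$ be the norms of its components along $v$ and orthogonal to $v$ after $l$ filters. Then
\[
p_l\ge p_{l-1}-\tfrac1{10}(p_{l-1}+q_{l-1}),\qquad q_l\le\tfrac1{10}(p_{l-1}+q_{l-1}).
\]
So $q_{l-1}\le p_{l-1}$ implies both $q_l\le p_l$ and $p_l\ge\frac45p_{l-1}$. Starting from $v$ itself, this shows that $G=F_L\cdots F_1$ satisfies $\norm{v^TG}\ge|v^TGv|\ge(4/5)^L$.

Now start from the Gaussian vector $z$. By \eqref{eq:gauss}, with probability $1-2\beta$ we have $p_L\ge(4/5)^L\sqrt\beta$ and $\norm z\le\sqrt{n/\beta}$. Suppose that $q_L>p_L$. Then $q_l>p_l$ for every $l$, and so $q_l\le q_{l-1}/5$. This gives $(4/5)^L\sqrt\beta<5^{-L}\sqrt{n/\beta}$, contrary to the choice of $L$.
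\end{proof}

\section{Distributed correction proofs}\label{app:correct}

Fix $j\le k$ and write $v=v_j$, $\lambda=\lambda_j$, $R=(M-\lambda I)^+$ and $w=w_J=ag$. Then
\[
\norm R\le1/g,\qquad \kappa=aw/J,\qquad \sum_{l=1}^J1/w_l\le2/w .
\]
Assume $|\mu-\lambda|\le a^2g$. The point of the next lemma is that its last two bounds involve $\norm{Rr}$ and not $\norm r/g$.

\begin{lemma}[Multiscale inverse]\label{lem:cascade}
Suppose that $\norm{F_l}\le1$ and $\norm{F_l-f_{\mu,w_l}(M)}\le\kappa/w_l$ for all $l\in[J]$. Then $\norm S\le2/w$, and $\norm{Gy}\ge1/2$ whenever $v^Ty=1$ and $\norm y\le\sqrt2$. Moreover, every $r\in\mathbb C^n$ with $v^Tr=0$ satisfies
\[
\norm{Gr}\le12aw\norm{Rr},\qquad\norm{Sr-Rr}\le9a\norm{Rr}.
\]
\end{lemma}

\begin{proof}
The bound on $\norm S$ follows from $\norm{G_l}\le1$. Let $f_l=f_{\mu,w_l}$ and $\Phi_l=f_1\cdots f_l$, with $\Phi_0=1$ and $G_0=I$. Then
\[
\norm{G-\Phi_J(M)}\le\sum_l\kappa/w_l\le2a,\qquad |\Phi_J(\lambda)|\ge1-\sum_l|\lambda-\mu|/w_l\ge1-2a .
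\]
Hence $\norm{Gy}\ge|v^TGy|\ge1-2a-2\sqrt2a\ge1/2$.

Let $d=\norm{Rr}$, and note that $r=(M-\lambda I)Rr$. Every eigenvalue $\lambda'\ne\lambda$ has $|\lambda'-\mu|\ge|\lambda'-\lambda|/2\ge g/2$. Therefore
\begin{equation}\label{eq:decay}
|f_l(\lambda')|\le\min\Big\{1,\frac{2w_l}{|\lambda'-\lambda|}\Big\}.
\end{equation}
For $l\ge2$ this gives $\norm{\Phi_{l-1}(M)r}\le2w_{l-1}d=4w_ld$. The same bound holds for $l=1$, because $\norm r\le\lb d\le2w_1d$. Now write
\[
(G_l-\Phi_l(M))r=F_l\big(G_{l-1}-\Phi_{l-1}(M)\big)r+\big(F_l-f_l(M)\big)\Phi_{l-1}(M)r .
\]
The last term has norm at most $(\kappa/w_l)\cdot4w_ld=4\kappa d$. By induction,
\begin{equation}\label{eq:casc}
\norm{(G_l-\Phi_l(M))r}\le4J\kappa d=4awd\qquad\text{for all }l\le J .
\end{equation}

Since $J\ge2$, we may apply \eqref{eq:decay} to the last two filters. This gives
\[
|\Phi_J(\lambda')|\le\frac{8w^2}{(\lambda'-\lambda)^2}\le8a^2 .
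\]
So $\norm{\Phi_J(M)r}\le8w^2d/g=8awd$. With \eqref{eq:casc}, this proves the bound on $\norm{Gr}$.

Finally let $\Psi=-\ii\sum_{l=1}^J\Phi_l/w_l$. By \eqref{eq:casc}, $\norm{(S-\Psi(M))r}\le8ad$. The identity $-\ii(\lambda'-\mu)f_l(\lambda')/w_l=1-f_l(\lambda')$ makes the sum telescope:
\[
(\lambda'-\mu)\Psi(\lambda')=\sum_{l=1}^J\big(\Phi_{l-1}(\lambda')-\Phi_l(\lambda')\big)=1-\Phi_J(\lambda').
\]
The ratio $(\lambda'-\lambda)/(\lambda'-\mu)$ is within $2a^2$ of $1$. Hence $|(\lambda'-\lambda)\Psi(\lambda')-1|\le18a^2\le a$, and so $\norm{\Psi(M)r-Rr}\le ad$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
The running time follows from Lemma~\ref{lem:filter} and $J=O(\log\xi)$. Scaling $y$ scales $y'$ by the same factor, so assume $c=1$. Write $y=v+e$, where $v^Te=0$ and $\norm e=\tan(y,v)\le1$. Let $E=\hat M-M$. We use three events.
\begin{itemize}
\item $\norm E\le ag$. By \eqref{eq:noise} and Theorem~\ref{thm:freedman}, this fails with probability at most $2n\exp(-Na^2g^2/(5\lb))\le\beta$.
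\item $\norm{REv}\le4\sigma_j/\sqrt N$. Since $RMv=0$, the vector $REv$ is an average of $N$ independent copies of the centered vector $Rxx^Tv$. So $\E\norm{REv}^2=\sigma_j^2/N$, and the event fails with probability at most $1/16$.
\item The hypothesis of Lemma~\ref{lem:cascade} holds and the flood succeeds. This fails with probability at most $(J+1)\beta$.
\end{itemize}
Condition on a schedule for which all three hold.

Let $\lambda^*=v^T\hat My=\lambda+v^TEy$ and $r=\hat My-\lambda^*y$. Then $v^Tr=0$, and
\[
Rr=e+REv+REe-(v^TEy)Re .
\]
Put $d=\norm{Rr}$ and $\Delta=\norm{Rr-e}$. Using $\norm R\le1/g$, $\norm E\le ag$ and $\norm y\le\sqrt2$, we get
\[
\Delta\le\frac{4\sigma_j}{\sqrt N}+3a\norm e,\qquad d\le\norm e+\Delta .
\]

At the selected node, $\hat\lambda-\lambda^*=(Gr)_u/(Gy)_u$. Taking the expectation over $u$ and applying Lemma~\ref{lem:cascade},
\[
\E_u|\hat\lambda-\lambda^*|^2\le\frac{\norm{Gr}^2}{\norm{Gy}^2}\le(24awd)^2 .
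\]
So $|\hat\lambda-\lambda^*|\le144awd$, except with probability $1/36$. The output satisfies
\[
y'-v=(e-Rr)+(Rr-Sr)+(\hat\lambda-\lambda^*)Sy,
\]
and $\norm{Sy}\le2\sqrt2/w$. Since $a=10^{-5}$,
\[
\norm{y'-v}\le\Delta+420ad\le(1+420a)\Delta+420a\norm e\le\frac{5\sigma_j}{\sqrt N}+\frac{\norm e}{100}.
\]
The total failure probability is at most $\frac1{16}+\frac1{36}+(J+2)\beta\le\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The search, the warm starts and the final norm estimates fail with total probability less than $\delta/2$. Suppose that the search and the warm starts have succeeded, and fix $j$.

\emph{Refinement.} We show by induction that $\tan(y,v)\le2^{-s}$ after stage $s$. This holds for $s=0$ by Lemma~\ref{lem:warm}. In stage $s$ let $c=v^Ty$, and call a result $y'$ \emph{good} if $\norm{y'-cv}\le|c|2^{-s}/8$. We have $5\sigma_j/\sqrt{N_s}\le2^{-s}/10$ and $\frac1{50}+\frac1{10}\le\frac18$. So by Lemma~\ref{lem:correct}, each call is good with probability at least $7/8$.

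The calls are independent given the history before the stage. By Hoeffding's inequality, at least $3m_s/4$ of them are good, except with probability $e^{-m_s/32}\le\delta2^{s-s_*}/(4k)$. Summed over $s$ and $j$, these probabilities are at most $\delta/2$.

Let $\tilde y$ be the entrywise median. In each of the $2n$ real coordinates, at least half of the results are at least as far from $cv$ as the median is. At least $m_s/4$ of those results are good. Summing over the coordinates,
\[
\frac{m_s}4\norm{\tilde y-cv}^2\le\sum_{y'\text{ good}}\norm{y'-cv}^2\le m_s\big(|c|2^{-s}/8\big)^2 .
\]
So $\norm{\tilde y-cv}\le|c|2^{-s}/4$, which implies $\tan(\tilde y,v)\le2^{-s}$.

\emph{Part (a).} After the last stage, $y=c(v+e)$ for some $c\ne0$, with $v^Te=0$ and $\norm e^2\le\epsilon/8$. The selected part of $y$ has squared norm at least $\frac35\cdot\frac12\norm y^2\ge|c|^2/4$. Its component orthogonal to $v$ is the real or imaginary part of $ce$. So its angle with $v$ has squared sine at most $\epsilon/2$. The output $\tilde v$ has $\norm{\tilde v}^2\in[\frac45,\frac43]$. It is therefore an $(\epsilon/2)$-direction.

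For each $j$ there are $\sum_sm_s=O(\log^2\xi)$ calls to \textsc{Correct}, and
\[
\sum_sm_s\sigma^24^s=O\big(\sigma^24^{s_*}\log(2k/\delta)\big)=O\big(\sigma^2\log(2k/\delta)/\epsilon\big).
\]
Lemmas~\ref{lem:flood}, \ref{lem:filter}, \ref{lem:search} and \ref{lem:correct} bound all the remaining rounds by $O(\lb g^{-2}\log^7\xi+\tau\log^3\xi)$.

\emph{Part (b).} Use the faster of Lemma~\ref{lem:flood}(ii) and (iii) to give each node an estimate of $\norm{\tilde v}^2$ within a factor $1\pm\epsilon/4$. Each node divides its entry by the square root of its estimate. The result $\hat v$ is within $\epsilon/4$ of $\tilde v/\norm{\tilde v}$, which gives both inequalities.

At any time $O(k)$ filters, batches, floods or averages run in parallel, and each sends $O(1)$ numbers. Each node stores $O(k)$ working values and $O(k\max_sm_s)=O(k\log\xi)$ candidates for the medians.
\end{proof}

\section{Lower bound proofs}\label{app:lower}

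\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We take $C$ sufficiently large throughout. It suffices to prove a lower bound for each of the three terms separately.

\emph{The networks.} Let $p=\lb/8$, $\omega=2\gamma$ and $n'=n-4$. Split the nodes into two pairs $A_1,A_2$ and a set $B$ of size $n'$. The network $W(p_1,p_2,q)$ gives weight
\begin{itemize}
\item $p_1$ to the pair $A_1$ and $p_2$ to the pair $A_2$;
\item $q$ to each of the four pairs between $A_1$ and $A_2$;
\item $\omega/n'$ to each pair between $A=A_1\cup A_2$ and $B$.
\end{itemize}
The remaining probability is spread evenly over the pairs inside $B$. In all our instances, $q$, $|p_1-p|$, $|p_2-p|$, $\omega$ and $1/n$ are $O(p/\sqrt C)$. In particular, the remaining probability is at least $1/2$.

Every pair not inside $A$ has weight at least $\omega/n'$. The complete graph with the edges inside $A$ removed has second smallest Laplacian eigenvalue $n'$. So that of $D-W$ is at least $\omega$, and $\gamma$ is valid.

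The off-diagonal block $M_{AB}$ has norm $2\omega/\sqrt{n'}\le\omega$. By its row sums, $M_{BB}$ has norm at most $4/n'$. Let $\chi_1,\chi_2$ be the indicator vectors of $A_1,A_2$, scaled to unit length. On their span, $M_{AA}$ acts as
\[
(2q+\omega)I+2\begin{pmatrix}p_1&q\\q&p_2\end{pmatrix},
\]
and its other two eigenvalues equal $2q+\omega$. By Weyl's inequality, $\lambda_1$ and $\lambda_2$ are within $\omega$ of
\begin{equation}\label{eq:eigs}
p_1+p_2+2q+\omega\pm\sqrt{(p_1-p_2)^2+4q^2}.
\end{equation}
Both lie in $[1.9p,2.1p]$, and all other eigenvalues are at most $0.1p$. So $\lb$ is valid. For $j\le2$, the equation $(\lambda_jI-M_{BB})(v_j)_B=M_{BA}(v_j)_A$ gives
\begin{equation}\label{eq:vB}
\norm{(v_j)_B}\le\omega/p .
\end{equation}

\emph{A testing bound.} Consider $W(p+s,p-s,q)$ and $W(p-s,p+s,q)$, where $0<s\le p/2$. The Kullback--Leibler divergence between their laws for one round is $2s\log\frac{p+s}{p-s}\le8s^2/p$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsy} says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. If no vector is an $\epsilon$-direction for both top eigenvectors, the algorithm yields a test with both errors at most $\delta$. In that case
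\begin{equation}\label{eq:test}
T\ge\frac{p}{8s^2}\log\frac1{4\delta}\ge\frac{p}{24s^2}\log\frac1\delta .
\end{equation}

\emph{The first term.} Take $q=\sqrt{2\lb}/\sigma\ge g$ and $s=13q\sqrt\epsilon\le q$. By \eqref{eq:eigs}, $\lambda_1-\lambda_2\ge4q-2\omega\ge q$. Hence $g$ is valid, and so is $\sigma$, because $\sigma_1^2\le2\lb/q^2=\sigma^2$.

In $W(p+s,p-s,q)$, choose $v_1$ nonnegative. By symmetry it is constant on $A_1$ and on $A_2$. Let $c_j=\chi_j^Tv_1$. Then \eqref{eq:vB} gives $c_1+c_2\ge1/2$. Direct computation shows that $M(\chi_1-\chi_2)=(2p+\omega)(\chi_1-\chi_2)+2s(\chi_1+\chi_2)$, so
\[
(\lambda_1-2p-\omega)(c_1-c_2)=2s(c_1+c_2).
\]
By \eqref{eq:eigs}, $|\lambda_1-2p-\omega|\le6q$. Thus $|c_1-c_2|\ge s/(6q)>2\sqrt\epsilon$.

The top eigenvector $v_1'$ of the other network is obtained by exchanging $c_1$ and $c_2$. So $\norm{v_1-v_1'}>2\sqrt{2\epsilon}$. Also $\norm{v_1+v_1'}\ge\sqrt2>2\sqrt{2\epsilon}$. No vector is an $\epsilon$-direction for both, and \eqref{eq:test} gives $T=\Omega(\sigma^2\log(1/\delta)/\epsilon)$.

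\emph{Networks with small variance.} For the other two terms we take $q=0$ and $|p_1-p_2|=2g$. By \eqref{eq:eigs}, $g$ is valid. To check $\sigma$, assume by symmetry that $p_1>p_2$.

For $\{j,l\}=\{1,2\}$, the eigenvalue $\lambda_j$ is within $\omega$ of $2p_j+\omega$. It is therefore at distance at least $\omega$ from the spectrum $\{\omega,2p_l+\omega\}$ of $M_{A_lA_l}$. The eigenvector equation on $A_l$ then gives $\norm{(v_j)_{A_l}}\le\norm{(v_j)_B}$. With \eqref{eq:vB}, the squared norm of $v_j$ outside $A_j$ is at most $2\omega^2/p^2$.

Every pair of positive weight is disjoint from $A_1$ or from $A_2$. So one of $(x^Tv_1)^2$ and $(x^Tv_2)^2$ is always at most $4\omega^2/p^2$. Since $\omega\le g$,
\[
\sigma_1^2\le\frac{\E[(x^Tv_1)^2(x^Tv_2)^2]}{g^2}+\frac{2\lambda_1}{p^2}\le\frac{4\omega^2(\lambda_1+\lambda_2)}{p^2g^2}+\frac{2\lambda_1}{p^2}\le\frac{640}\lb\le\sigma^2 .
\]

Let $\hat v$ be an $\epsilon$-direction for $v_1$ in such a network. If $p_1>p_2$, then $\norm{\hat v_{A_1}}\ge\frac12(1-\sqrt{2\epsilon}-2\omega/p)>\frac14$. If $p_1<p_2$, then $\norm{\hat v_{A_1}}\le2(\sqrt{2\epsilon}+2\omega/p)<\frac14$. So a correct output at the two nodes of $A_1$ reveals which pair is heavier.

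\emph{The second term.} By the last paragraph, \eqref{eq:test} applies with $q=0$ and $s=g$. It gives $T=\Omega(\lb/g^2)$.

\emph{The third term.} Compare $W(p,p-2g,0)$ with $W(p,p+2g,0)$. In both networks, a round activates the pair $A_1$ with probability $p$, and it activates a pair leaving $A_1$ with probability $2\omega$. Couple the two schedules so that these events occur in the same rounds, and give the algorithm the same random bits in both. Unless a pair leaving $A_1$ is activated, the outputs on $A_1$ coincide. The event $\norm{\hat v_{A_1}}>1/4$ has probability at least $7/8$ in the first network and at most $1/8$ in the second. Hence $2\omega T\ge3/4$, and $T=\Omega(1/\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdv} in the following form. Let an i.i.d.\ model be differentiable in quadratic mean at $\vartheta$, with nonsingular Fisher information $\mathcal I$. Let $\psi$ be differentiable at $\vartheta$, and let $Z\sim\mathcal N(0,\dot\psi\,\mathcal I^{-1}\dot\psi^T)$. Then for all estimators $\hat\psi_T$ and all $r>0$,
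\begin{equation}\label{eq:lam}
\sup_{H\text{ finite}}\ \liminf_{T\to\infty}\ \max_{h\in H}\ \Pr_{\vartheta+h/\sqrt T}\Big[T\,\norm{\hat\psi_T-\psi(\vartheta+h/\sqrt T)}^2>r\Big]\ge\Pr[\norm Z^2>r].
\end{equation}

The schedule is an i.i.d.\ sample from a multinomial model on the support of $W$. Its parameter lies in the open simplex, so the regularity conditions hold. To account for the algorithm's randomness, attach an independent uniform variable to each observation. This does not change $\mathcal I$.

Shrink $\mathcal U$ so that the $j$th unit eigenvector has a smooth branch $\psi$ on $\mathcal U$ that stays within $1/2$ of $v_j$. A perturbation $\dot M$ of $M$ changes $\psi$, to first order, by $-R\dot Mv_j$, where $R=(M-\lambda_jI)^+$. In a multinomial model, $\mathcal I^{-1}$ is the covariance of the outcome indicators. So $Z$ has the same covariance as $Rxx^Tv_j$. Thus $\E\norm Z^2=\sigma_j^2$ and $\E\norm Z^4\le3\sigma_j^4$. By the Paley--Zygmund inequality,
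\[
\Pr[\norm Z^2>\sigma_j^2/4]\ge3/16 .
\]

Suppose the theorem fails along a sequence $\epsilon\to0$. Pad each of the corresponding algorithms to $T=\lfloor\sigma_j^2/(8\epsilon)\rfloor$ rounds. Let $\hat\psi_T$ be its output, scaled to unit length, with the sign chosen so that $v_j^T\hat\psi_T\ge0$. For small $\epsilon$, a correct output on $W'\in\mathcal U$ gives
\[
T\norm{\hat\psi_T-\psi(W')}^2\le2\epsilon T\le\sigma_j^2/4 .
\]
This holds with probability at least $7/8$, for every $W'\in\mathcal U$, along a sequence $T\to\infty$. Define $\hat\psi_T$ arbitrarily for the other values of $T$. With $r=\sigma_j^2/4$, the left side of \eqref{eq:lam} is at most $1/8$ and the right side is at least $3/16$. This is a contradiction.
\end{proof}

\end{document}
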